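# Model-Free Online Learning in Informed Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the role of memory in securing the minimax value of an episodic zero-sum Markov game against an opponent whose actions are observed. With step-dependent transitions, model-free algorithms are known to match model-based ones in MDPs and in self-play. We show that against an arbitrary opponent they cannot, and we determine the gap. For suitably large $S$ and $K$, the minimax regret is $\tilde\Theta(H^{3/2}\sqrt{SABK})$ with unrestricted memory. It is $\tilde\Theta(H^{7/4}\sqrt{SABK})$ for every memory budget between $\tilde O(HSAB)$ and $S^2A/\mathrm{poly}(H,B)$ bits. The gap is caused by opponents who play badly: if the opponent concedes at most $\Gamma\in[\sqrt H,H]$ from any state, the model-free rate is $\tilde\Theta(H^{5/4}\sqrt{\Gamma SABK})$. We also show that optimistic Nash Q-learning, previously claimed to have $\sqrt K$ regret here, has linear regret.

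## 1 Introduction

A model-free reinforcement learning algorithm stores value estimates and no transition model, so its memory grows linearly with the number of states. Following Strehl et al. (2006) and Jin et al. (2018), we take small memory as the definition of being model-free. In episodic problems with step-dependent transitions, this saving has so far cost nothing in the leading term. Model-free algorithms attain the minimax regret in MDPs (Zhang et al., 2020). They also match model-based value iteration in self-play for zero-sum Markov games (MGs) (Feng et al., 2023).

Tian et al. (2021) study the online setting, where we control one player and compete with the minimax value. Their main subject is *unknown* MGs, in which the opponent's actions are hidden. For *informed* MGs, in which these actions are seen, they give a Nash Q-learning baseline, Q-OL, with a stated regret of $\tilde O(\sqrt{H^5SABK})$. This suggests that informed MGs behave like MDPs.

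There is one difference. In an MDP, optimistic values settle at frequently visited states. An opponent, however, can withhold a good action for as long as it likes. When it finally plays that action, the value of a state falls, and every average computed from the old value becomes stale. A model-based learner simply plans again, but a model-free learner has discarded its samples. This raises two questions.

> **Q1.** *Can a learner that stores little more than a Q-table have regret $\mathrm{poly}(H)\sqrt{SABK}$?*
>
> **Q2.** *Can it do as well as a learner that stores the model?*

**Contributions.** The answer to Q1 is yes, and the answer to Q2 is no.

- Q-OL does not settle Q1. Its regret is linear in a deterministic game with three steps (Proposition 1).
- Every learner with at most $S^2A/\mathrm{poly}(H,B)$ bits of memory has regret $\tilde\Omega(H^{7/4}\sqrt{SABK})$, whatever its update rule (Theorem 2).
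- A polynomial-time algorithm, Q-SNAP, attains this rate with $\tilde O(HSAB)$ bits and no lower-order term. It adapts optimally to the amount $\Gamma\ge\sqrt H$ that the opponent concedes (Theorem 3).
- With unrestricted memory the rate is $\tilde\Theta(H^{3/2}\sqrt{SABK})$ (Theorem 4 and Corollary 5). Being model-free therefore costs a factor of $H^{1/4}$, up to logarithms.

### 1.1 Related work

**Informed MGs.** Regret against the minimax value is studied by Wei et al. (2017) and Xie et al. (2020). The latter obtain $\tilde O(\sqrt{H^4S^3A^3B^3K})$ in the tabular case. The only earlier bound of the form $\mathrm{poly}(H)\sqrt{SABK}$ that we know of is the one stated for Q-OL.

**Unknown MGs.** The $K^{2/3}$ bound of Tian et al. (2021) was refined by Liu et al. (2026a). Appel and Kosoy (2025) obtain $\sqrt K$ regret in robust MDPs. Liu et al. (2026b) obtain $\sqrt K$ regret in unknown MGs, with linear dependence on the number of states and exponentially many stored weights. They also prove an $\Omega(K^{2/3})$ bound for epoch V-learning by making its estimates lag. Proposition 1 exploits the same kind of lag.

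**Variance reduction.** Reference value functions come from Sidford et al. (2018) and Zhang et al. (2020). Jin et al. (2024) chain estimates of successive value differences, given a generative model. We arrange references as in a binary indexed tree (Fenwick, 1994) and bound the error on every interval, as in strongly adaptive learning (Daniely et al., 2015). Theorem 4 adapts the monotone bonus and the profile argument of Zhang et al. (2024).

**Lower bounds.** Sun et al. (2019) separate model-based from model-free learning under function approximation, by restricting how the learner sees states. We restrict only memory. Our information argument is in the spirit of Shamir (2014) and Braverman et al. (2016). Retiring the best arm after each phase is an idea from sleeping bandits (Kleinberg et al., 2010).

## 2 Background and problem setup

### 2.1 Markov games: setup and notation

**Model.** An episode has $H$ steps. Each step has at most $S$ states, $A$ actions for our player and $B$ actions for the opponent. Write $X=SAB$. An *entry* $x=(h,s,a,b)$ has a deterministic return $r_x\in[0,1]$ and a distribution $P_x$ over the states of step $h+1$. Both are unknown. We write $P_xV$ and $\mathrm{Var}_xV$ for the mean and variance of $V_{h+1}$ under $P_x$.

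**Value functions.** For Markov policies $\mu,\nu$, let $V_h^{\mu,\nu}(s)$ be the expected return from step $h$ on. Let $\mathrm{val}$ denote the value of a matrix game. The minimax values satisfy
$$Q^*(x)=r_x+P_xV^*,\qquad V_h^*(s)=\mathrm{val}\,Q^*(h,s,\cdot,\cdot),\qquad V^*_{H+1}=0 .$$
We set $\iota=\lceil10\log(2HSABK)\rceil$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.2 Problem setup

In episode $k\in[K]$ the learner picks a Markov policy $\mu^k$. The opponent, who knows the game and the history, picks an initial state $s_1^k$ and a Markov policy $\nu^k$. The learner observes the states, both players' actions and the returns. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\mu^k,\nu^k}(s_1^k)\big).$$

An *$M$-bit learner* carries only $M$ bits from one episode to the next. It knows $k$, may read a random string for free, and is unrestricted within an episode.

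The opponent is *$\Gamma$-exploitable* if $V_h^{\mu,\nu^k}(s)\le V_h^*(s)+\Gamma$ for all $\mu,k,h,s$. Every opponent is $H$-exploitable. An MDP has $\Gamma=0$.

## 3 Hardness of model-free learning in informed MGs

Q-OL initializes $Q$ and $V$ to $H$, with $V_{H+1}=0$. On the $t$th visit to $x$ it sets
$$Q(x)\leftarrow(1-\alpha_t)Q(x)+\alpha_t\big(r_x+V_{h+1}(s_{h+1})+\beta_t\big),\qquad \alpha_t=\tfrac{H+1}{H+t},$$
where $\beta_t=c\sqrt{H^3\log(HSAK/p)/t}$. It then solves the matrix game at that state to update $V$ and its policy.

**Proposition 1 (Linear regret of Q-OL).** *There is a deterministic game with $H=S=3$ and $A=B=2$ with the following property. For any fixed $c$, any $p\ge1/K$ and any $K$ divisible by 17, an oblivious opponent forces Q-OL to have $\mathbb E\,\mathrm{Regret}(K)\ge K/50-O(\log K)$.*

*Proof.* There are two initial states $s,s'$, each with a safe and a risky action. The safe action returns $0.99$ at $s$ and $0.5$ at $s'$, and each safe action is followed by its own path of zero returns. Both risky actions lead to a common state $y$ and then to a state $y'$. The only return on this route is the opponent's action $b\in\{0,1\}$ at $y'$. There are no other choices. Thus $V_1^*(s)=0.99$ and $V_1^*(s')=0.5$.

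Let $K=17N$. For $16N$ episodes the opponent starts at $s$ and plays $b=1$. For the last $N$ it starts at $s'$ and plays $b=0$.

The weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$ satisfy $\sum_i\alpha_t^i/\sqrt i\le2/\sqrt t$ (Jin et al., 2018, Lemma 4.1). Apply this at each step of a safe route. After $t$ uses, the Q-value of the safe action exceeds its return by $O(\sqrt{\log K/t})$.

In the first period all estimates on the risky route are at least 1. So the safe action is used $O(\log K)$ times, and for large $N$ the state $y$ is visited at least $15N$ times.

In the second period $V_2(y)$ receives at most $N$ updates, with nonnegative targets and rates below $4/(15N)$. It therefore stays above $0.7$, and so does the risky Q-value at $s'$. Again the safe action is used $O(\log K)$ times. The total return is at most $16N+O(\log K)$, while the benchmark is $16.34N$. ∎

**Remark 1.** This contradicts Theorem 4 in Appendix C of Tian et al. (2021). Its proof treats $V_h^*(s_h)-Q^*(h,s_h,a_h,b_h)$ as a martingale difference, but the actions are not drawn from the equilibrium. In our example this quantity equals $-1$ at $y'$ throughout the first period. Their results on unknown MGs do not use that theorem.

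The next result applies to every update rule.

**Theorem 2 (Hardness under bounded memory).** *There is an absolute constant $C_0$ such that the following holds. Suppose that*
$$A,B\ge2,\qquad H\ge C_0\log S,\qquad S\ge H^3B^{10},\qquad K\ge S^3A, \tag{3.1}$$
*and let $\sqrt H\le\Gamma\le H$. For every learner with $M\le S^2A/(H^3B^6)$ bits, there are a game and an oblivious $\Gamma$-exploitable opponent such that*
$$\mathbb E\,\mathrm{Regret}(K)\gtrsim H^{5/4}\sqrt{\Gamma SABK}\,/\log S .$$
*For $\Gamma=\sqrt H$ this holds with no restriction on memory.*

We describe the idea here and give the proof in Appendix A.

An episode is a random walk with nearly $H$ steps, each worth about $\sqrt H$ in the final payoff. Before each step the learner pulls an arm, which emits a signal. A sign vector $w$, selected by the opponent's action, converts the signal into a step up or down. One arm emits signals slightly correlated with $w$, and the minimax value is earned by pulling it.

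The opponent proceeds in $\Gamma/\sqrt H$ stages. In each stage it lowers the payoff by about $\sqrt H$, which leaves room to introduce a new $w$ and hence new good arms. A learner that kept its signals can test them against the new $w$. A small memory holds almost no information about a direction that has not yet been revealed, so a model-free learner must search again. This multiplies the regret by the square root of the number of stages.

## 4 The Q-SNAP algorithm

**Intuition.** Our value estimates only decrease. If $P_xV^u$ has been estimated for an old snapshot $V^u$, then new samples are needed only for the decrease since that snapshot. Recent decreases have few samples but are usually small. We therefore keep snapshots of geometrically spaced ages.

**Snapshots.** For an integer $u\ge1$, let $\mathrm{low}(u)$ be the largest power of two dividing $u$, and let $u^-=u-\mathrm{low}(u)$. The *chain* $\mathcal C(k)$ consists of the positive terms of $k,k^-,(k^-)^-,\dots$. It has at most $1+\log_2K$ elements, and
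$$u\in\mathcal C(k)\iff k\in I_u:=[u,u+\mathrm{low}(u)).$$
Let $V^u$ be the value table at the start of episode $u$, with $V^0=V^1$. Put $\Delta^u=V^{u^-}-V^u$.

**Estimates.** Suppose $x$ is visited in episode $k$, and let $u\in\mathcal C(k)$. Let $y_1,\dots,y_n$ be the successors of $x$ in episodes $u,\dots,k$. Write $\hat P$ and $\widehat{\mathrm{Var}}$ for the mean and variance under their empirical distribution. Define
$$\mathrm{Up}_u=\hat PV^u+\sqrt{\frac{2\iota\,\widehat{\mathrm{Var}}\,V^u}{n}}+\frac{3H\iota}{n},\qquad
\mathrm{Lo}_u=\max_{\lambda\in\Lambda}\frac{\sum_{i=1}^n\lfloor\log(1+\lambda\Delta^u(y_i))\rfloor_K-\iota}{\lambda n}. \tag{4.1}$$
Here $\Lambda$ is the set of powers of two in $[1/(2HK),K]$, and $\lfloor\cdot\rfloor_K,\lceil\cdot\rceil_K$ round to multiples of $1/K$. The second estimate is a one-sided bound in the style of Catoni (2012). Both are computed from $3+|\Lambda|$ running sums.

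**Algorithm 1: Nash Q-learning with snapshots (Q-SNAP).** Initialize $Q$ and $V$ at step $h$ to $H-h+1$. For $k=1,\dots,K$:

1. Save the snapshot $V^k$. Delete the snapshots and sums of all $u\notin\mathcal C(k)$.
2. Play the episode, using a maximin strategy of $Q(h,s,\cdot,\cdot)$ at each state.
3. For each visited entry $x=(h,s,a,b)$:
   - Update its sums for all $u\in\mathcal C(k)$.
   - Starting from $U_0=H$, compute $U_u=\min\{\mathrm{Up}_u,\ U_{u^-}-\mathrm{Lo}_u\}$ for $u\in\mathcal C(k)$ in increasing order.
   - Set $Q(x)\leftarrow\min\{Q(x),\lceil(r_x+U_k)_+\rceil_K\}$ and $V_h(s)\leftarrow\lceil\mathrm{val}\,Q(h,s,\cdot,\cdot)\rceil_K$.

Both tables are nonincreasing in $k$, so $\Delta^u\ge0$. Each running sum is a polynomially bounded multiple of $1/K^2$. The algorithm thus uses $O(HSAB\iota^3)$ bits and polynomial time.

**Theorem 3 (Regret bounds).** *Against any opponent and for every $K$, Q-SNAP satisfies*
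$$\mathbb E\,\mathrm{Regret}(K)\lesssim \iota^{5/2}H^{7/4}\sqrt{SABK}.$$
*If the opponent is $\Gamma$-exploitable, with $\Gamma\in[0,H]$ unknown to the learner, then also*
$$\mathbb E\,\mathrm{Regret}(K)\lesssim \iota^{5/2}\sqrt{(1+\Gamma/\sqrt H)\,H^3SABK}+\iota^5H^{7/2}SAB .$$

**Comparison with Q-OL.** Q-OL waits for new targets to outweigh stale ones. Q-SNAP measures how much the old target has fallen and subtracts that amount. The minimum defining $U_u$ also lets it abandon the past when a fresh estimate is better.

## 5 Learners with unrestricted memory

To show that the exponent $7/4$ is due to memory, we need a better bound for model-based learners. It is proved in Appendix C.

**Theorem 4 (Model-based regret).** *There is a polynomial-time model-based algorithm with $\mathbb E\,\mathrm{Regret}(K)\lesssim\iota H^{3/2}\sqrt{SABK}$ against any opponent and for every $K$.*

Theorems 2–4 together give the minimax rates.

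**Corollary 5.** *Assume (3.1) and $\sqrt H\le\Gamma\le H$. Up to logarithmic factors, the minimax expected regret is as follows, where $C$ is an absolute constant.*

| Memory in bits | $\Gamma$-exploitable opponent | Arbitrary opponent |
|---|---|---|
| $CHSAB\iota^3\le M\le S^2A/(H^3B^6)$ | $H^{5/4}\sqrt{\Gamma SABK}$ | $H^{7/4}\sqrt{SABK}$ |
| Unrestricted | $H^{3/2}\sqrt{SABK}$ | $H^{3/2}\sqrt{SABK}$ |

For example, take $A=B=2$, $S=H^5$ and $K=2H^{15}$, with $H$ large. The memory range is then nonempty, and all logarithms are $O(\log H)$.

## 6 Proof sketch of Theorem 3

**Upper confidence bound.** With high probability $\mathrm{Up}_u\ge P_xV^u$ and $\mathrm{Lo}_u\le P_x\Delta^u$, so the tables are optimistic. The regret is then controlled by the sum of the errors $U_k-P_xV^k$ over all visits.

**Regret bounds.** Consider an interval with $N$ visits to $x$. Decreases at one scale are nonnegative, so their squares sum to at most the square of the total decrease. The error on the interval is therefore about $\omega\sqrt N$, where $\omega^2$ is the variance of $V$ plus the mean square of its total decrease.

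For the analysis, we cut time whenever $P_xV^k$ has fallen by $\sqrt H$. After logarithmically many further cuts, $\omega^2\lesssim\mathrm{Var}_xV^k+H$ on each piece. These quantities sum to about $H^2$ per episode. There are $HX$ entries with about $\sqrt H$ pieces each, so Cauchy–Schwarz gives
$$\sqrt{HX\cdot\sqrt H\cdot H^2K}=H^{7/4}\sqrt{XK}.$$
Against a $\Gamma$-exploitable opponent, only about $1+\Gamma/\sqrt H$ pieces matter. Appendix B gives the details.

## 7 Conclusion and future work

An opponent who reveals its strength gradually forces a model-free learner to repeat its exploration. The worst-case cost is a factor of $H^{1/4}$, up to logarithms. Two questions remain.

**Nearly quadratic memory.** A full model has $HS^2AB$ entries. We do not know how the regret falls between this size and the budget in Theorem 2.

**Unknown MGs.** Theorem 2 also applies when the opponent's actions are hidden. Whether limited memory costs more there is not settled by our results.

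## A Proof of the lower bound

Notation introduced in this appendix is local to it. By taking $C_0$ large, we may assume that $H$ exceeds any given absolute constant.

### A.1 The game

Let
$$D=\lceil\log_2S\rceil,\quad n=\Big\lfloor\frac H{8D}\Big\rfloor,\quad Z=\lceil\sqrt H\rceil,\quad\sigma=\frac{\sqrt H}{100},\quad L=\Big\lfloor\frac\Gamma{\sqrt H}\Big\rfloor,\quad T=LB,$$
$$q=\Big\lfloor\frac S{20ZT}\Big\rfloor,\quad d=\Big\lfloor\frac S{40ZT^2}\Big\rfloor,\quad N_0=TqA,\quad\bar N=\frac{2K}{TZ},$$
$$\eta=10^{-5},\quad m=\Big\lceil\frac{\bar N}{\eta N_0}\Big\rceil,\quad\delta=\frac\eta{\sqrt m}.$$
By (3.1),
$$N_0\asymp\frac{SA}{\sqrt H},\qquad \frac S{H^{3/2}B^2}\lesssim d\le\frac S{\sqrt H},\qquad \frac{S^2}T\le m\asymp\frac K{TSA},\qquad HB\delta\le\frac12. \tag{A.1}$$

Write a *phase* $t\in[T]$ as $t=(\ell(t)-1)B+b(t)$, with *stage* $\ell(t)\in[L]$ and *column* $b(t)\in[B]$.

A *context* is a pair $\kappa=(i,z)$, where $i\in[n]$ is a block and $z$ is an integer position with $|z|<2Z$. Each context has $2T$ *groups*. Each group has $q$ arm states and $2d$ signal states $(j,\epsilon)\in[d]\times\{\pm1\}$. An *arm* is an arm state together with one of the learner's actions.

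The following hidden data are drawn independently.

- For each context $\kappa$, draw special arms $\mathsf a_{\kappa,1},\dots,\mathsf a_{\kappa,T}$ uniformly, subject to lying in distinct groups.
- For each context $\kappa$, group $g$ and stage $\ell$, draw $w_{\kappa,g,\ell}$ uniformly from $\{\pm1\}^d$.

Define the signal distribution with bias $\theta$ by $P_{w,\theta}(j,\epsilon)=(1+\theta\epsilon w(j))/(2d)$.

Block $i$ begins at a *gate* $(i,t,z)$, where $t\in[T]$ and $|z|\le2Z$. If $|z|=2Z$, the block returns $\sigma\delta(B-b(t)+1)$ and ends at $(i+1,t,z)$. Otherwise it proceeds as follows in context $\kappa=(i,z)$.

1. The learner chooses a group. The groups containing $\mathsf a_{\kappa,1},\dots,\mathsf a_{\kappa,t-1}$ are closed, and choosing one leads to the first open group instead. The resulting state records only $\kappa$ and the group $g$.
2. The learner chooses an arm state of $g$.
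3. The learner chooses an action, thereby *pulling* an arm, and the opponent chooses $b'\in[B]$. The return is $\sigma\delta(B-b')$, and the next state is a signal state of $g$. If the arm is $\mathsf a_{\kappa,t''}$ for some $t''$, the signal has law $P_{w,\theta}$ with $w=w_{\kappa,g,\ell(t'')}$ and $\theta=\delta(b'-b(t'')+1)_+$. Otherwise it is uniform.
4. At the signal $(j,\epsilon)$, the opponent names a phase $t'$. If $g$ contains $\mathsf a_{\kappa,t''}$, then $t'$ is replaced by $\min\{t',t''\}$. The next gate is $(i+1,\,t',\,z+\epsilon\,w_{\kappa,g,\ell(t')}(j))$.

From the gate $(n+1,t,z)$, the remaining steps pay a total of $\pi_{\ell(t)}+\sigma z$, where $\pi_\ell=H/4-3\sigma\ell$.

Each choice in items 1, 2 and 4 is implemented by a fixed binary tree of depth $D$, with zero returns. The other player's action is ignored there, and surplus actions are duplicates. A block thus takes $3D+1$ steps. At least $H/2$ steps remain for the final payment, which lies in $[0,H/2]$. Each step has at most
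$$\max\{8ZT^2,\ 8ZTq,\ 16ZT^2d\}+2T\le S$$
states, and all returns lie in $[0,1]$.

**The opponent.** Split the episodes into $T$ consecutive phases of nearly equal length. In phase $t$, each episode starts at $(1,t,z)$, with $z$ drawn independently and uniformly from $\{-Z,\dots,Z\}$. The opponent plays $b(t)$ at every arm state and names $t$ at every signal state. Elsewhere it plays a fixed action.

### A.2 Values and regret

Define
$$\Phi(i,t,z)=\pi_{\ell(t)}+\sigma z+(n+1-i)\,\sigma\delta\,(B-b(t)+1).$$

**Lemma 1.** *For all hidden data, $V^*\ge\Phi$ at every gate, and the opponent is $\Gamma$-exploitable.*

*Proof.* We use backward induction. The cases $i=n+1$ and $|z|=2Z$ are immediate.

Otherwise let the learner pull $\mathsf a_{\kappa,t}$. The next gate then has a phase $t'\le t$. For each signal, $t'=t$ minimizes $\Phi$ at that gate. Indeed, an earlier phase of the same stage gives the same position and a smaller column. An earlier stage raises $\pi$ by at least $3\sigma$ and lowers the other terms by at most $2\sigma+nB\sigma\delta\le3\sigma$.

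With $t'=t$ and any $b'$, the return plus the expected change in $\sigma z$ is
$$\sigma\delta(B-b')+\sigma\delta(b'-b(t)+1)_+\ge\sigma\delta(B-b(t)+1).$$
This proves $V^*\ge\Phi$.

Now take any state of a block with position $z$. By the first claim, $V^*\ge\pi_L+\sigma(z-1)$ there. Against our opponent, the sign vector used in each later block does not depend on the signal. So each later block raises the expected position by at most $B\delta$. Every block returns at most $\sigma B\delta$. Hence any policy earns at most
$$\pi_1+\sigma(z+1)+2nB\sigma\delta\le\pi_1+\sigma(z+2).$$
The difference is at most $3\sigma L\le\Gamma$. After the last block there are no choices. ∎

Call a pull of $\mathsf a_{\kappa,t}$ during phase $t$ a *hit*. Let $\zeta$ be the maximum of $|\langle w_{\kappa,g,\ell},w_{\kappa,g,\ell'}\rangle|/d$ over $\kappa$, $g$ and $\ell\ne\ell'$, with $\zeta=0$ if $L=1$. There are at most $S^2$ terms. The subgaussian maximal inequality gives $\mathbb E\zeta\lesssim\sqrt{\log S/d}$, and so $B\,\mathbb E\zeta\le1/4$.

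Follow the sum of $\Phi$ and the collected return along an episode of phase $t$. Its expected change is zero in a boundary block and on a hit. On any other pull the expected change is at most $-\sigma\delta+\sigma B\delta\zeta$. This is because any other available arm with nonzero bias is special for a later stage. By Lemma 1,
$$\mathbb E\,\mathrm{Regret}(K)\ge\sigma\delta\big(\mathbb E[\#\text{pulls}]-\mathbb E[\#\text{hits}]-nK/4\big). \tag{A.2}$$

Given the game and the past, each move of the position takes either sign with probability at most $(1+B\delta)/2$. Since $(1+B\delta)^n\le2$, any set of position paths is at most twice as likely as under the simple random walk stopped at $\pm2Z$.

By Kolmogorov's inequality, that walk is stopped with probability at most $n/Z^2\le1/8$. Because its start is uniform, it occupies a given interior position at a given time with probability at most $1/(2Z)$. The number $N_{\kappa,t}$ of visits to $\kappa$ in phase $t$ is therefore dominated by a $\mathrm{Binomial}(\lceil K/T\rceil,1/Z)$ variable. We conclude that
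$$\mathbb E[\#\text{pulls}]\ge\tfrac34nK,\qquad\mathbb EN_{\kappa,t}\le\bar N,\qquad\mathbb EN_{\kappa,t}^2\le2\bar N^2. \tag{A.3}$$
These bounds also hold conditionally on the hidden data and the learner's random string, and when some biases are set to zero.

### A.3 What the memory can retain

**Lemma 2.** *Let $w$ be uniform on $\{\pm1\}^d$. Given $w$, let $Y$ consist of $m_1$ independent signals $(j_i,\epsilon_i)\sim P_{w,\theta_i}$, with fixed $0\le\theta_i\le\bar\theta\le1/2$. Call the joint law $\Pi$. Let $\tilde\Pi$ draw $Y$ uniformly and then draw $w$ from $\Pi(\cdot\mid Y)$. Put $\rho=m_1\bar\theta^2$.*

*(a) We have $\mathrm{TV}(\Pi,\tilde\Pi)\le\sqrt{e^{\rho^2/(2d)}-1}$.*

*(b) Under $\tilde\Pi$, let $R$ be finitely valued and conditionally independent of $w$ given $Y$. Then*
$$\mathrm{KL}\big(\mathrm{Law}(R,w)\,\|\,\mathrm{Law}(R)\otimes\mathrm{Unif}\big)\le\frac{8\rho}d\,I(Y;R)+\frac{d^2}{m_1}.$$

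*Proof.* (a) The distance equals that between the two laws of $Y$. For independent uniform $w,w'$, their $\chi^2$-divergence satisfies
$$1+\chi^2=\mathbb E\prod_i\Big(1+\theta_i^2\frac{\langle w,w'\rangle}d\Big)\le\mathbb E\exp\Big(\sum_i\theta_i^2\frac{\langle w,w'\rangle}d\Big)\le e^{\rho^2/(2d)}.$$

(b) Let $\mathbf j$ be the sequence of indices, and let $\Sigma_j$ list the signs of the signals with index $j$. Given $Y$, the coordinates $w(j)$ are independent, with means
$$\tau_j=\tanh\Big(\sum_{i:\,j_i=j}\epsilon_i\operatorname{artanh}\theta_i\Big).$$

Write $\mathbb H$ for entropy. The divergence in (b) equals
$$\sum_j\big[\log2-\mathbb H(w(j)\mid R,w(1),\dots,w(j-1))\big].$$
Conditioning also on $\mathcal G_j=(\mathbf j,\Sigma_1,\dots,\Sigma_{j-1})$ can only increase the $j$th term, and it makes the earlier coordinates of $w$ redundant. A sign with mean $a$ has entropy at least $\log2-a^2$. So the divergence is at most
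$$\sum_j\mathbb E\big[\mathbb E[\tau_j\mid R,\mathcal G_j]^2\big].$$

Given $\mathcal G_j$, the signs in $\Sigma_j$ are uniform. Thus $\tau_j$ is centered, and by bounded differences it is subgaussian with variance proxy $2|\Sigma_j|\bar\theta^2$. This proxy is at most $4\rho/d$ unless $|\Sigma_j|>2m_1/d$. By Chebyshev's inequality, the latter event has probability at most $d/m_1$.

If $\tau$ is centered and subgaussian with proxy $v$ under $P$, the Donsker–Varadhan formula gives $(\mathbb E_{P'}\tau)^2\le2v\,\mathrm{KL}(P'\|P)$. Hence the $j$th term is at most $(8\rho/d)\,I(\Sigma_j;R\mid\mathcal G_j)+d/m_1$. Sum over $j$ and use the chain rule. ∎

**Lemma 3.** *For each $\kappa$ and $t$, the probability of more than $m$ hits in context $\kappa$ during phase $t$ is at most $5\eta$.*

*Proof.* Let $\ell=\ell(t)$. Condition on the learner's random string and on all special arms other than $\mathsf a_{\kappa,t}$. Call a group of $\kappa$ a *candidate* if it contains none of these arms. Condition also on all sign vectors except the vectors $w_g:=w_{\kappa,g,\ell}$ of the candidate groups.

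The arm $\mathsf a_{\kappa,t}$ is now uniform over at least $N_0$ candidate arms. Until the end of phase $t$, its identity affects only the law of its own signals. Its group is not yet closed, and the replacement in item 4 has no effect.

Let $\mathbb P_{\mathsf a}$ be the law of play up to that time when $\mathsf a_{\kappa,t}=\mathsf a$. Let $\mathbb P_0$ be the law when all candidate arms emit uniform signals. Let $R$ be the learner's memory at the start of stage $\ell$.

For each candidate arm $\mathsf a$, draw two tapes of signals in advance.

- The *early tape* $Y_{\mathsf a}$ holds, for each column, the first $Tm$ signals to be used before stage $\ell$. Its length is $m_1=BTm$.
- The *late tape* holds the first $m$ signals to be used in phase $t$.

In the phases of stage $\ell$ before $t$, the arm has zero bias. We apply Lemma 2 with $\bar\theta=B\delta$, so that $\rho=\eta^2LB^4\le\sqrt HB^4$. By (3.1), (A.1) and the bound on $M$,
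$$\frac{\rho^2}d\lesssim H^{-1/2},\qquad\frac{\rho M}{dN_0}\lesssim H^{-1/2},\qquad\frac{d^2}{m_1}\le\frac1H. \tag{A.4}$$

Fix a candidate arm $\mathsf a$ in group $g$. Let $F_{\mathsf a}$ be the event that it is pulled more than $Tm$ times before stage $\ell$. Let $E_{\mathsf a}$ be the event that it is pulled more than $m$ times in phase $t$. We modify $\mathbb P_{\mathsf a}$ in three steps.

1. Make all signals of $\mathsf a$ outside its tapes uniform. This preserves the probability of $F_{\mathsf a}\cup E_{\mathsf a}$, because no altered signal is read before that event occurs.
2. Make the late tape uniform. By Pinsker's inequality this costs at most $\sqrt{m\delta^2/2}\le\eta$ in total variation.
3. Replace the law $\Pi$ of $(Y_{\mathsf a},w_g)$ by $\tilde\Pi$. By Lemma 2(a) and (A.4), this costs at most $\eta$.

Call the result $\tilde{\mathbb P}_{\mathsf a}$. Under it, all candidate arms emit uniform signals, and play before stage $\ell$ does not read $w_g$. So the joint law of $Y_{\mathsf a}$, $R$ and $F_{\mathsf a}$ is the same as under $\mathbb P_0$. Also, $R$ is conditionally independent of $w_g$ given $Y_{\mathsf a}$.

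From stage $\ell$ on, both laws generate the play in the same way from $(R,w_g)$ and independent randomness. Under $\mathbb P_0$, the vector $w_g$ is uniform and independent of $R$. Lemma 2(b) and Pinsker's inequality now give
$$\mathbb P_{\mathsf a}(E_{\mathsf a})\le2\eta+\mathbb P_0(F_{\mathsf a})+\mathbb P_0(E_{\mathsf a})+\sqrt{\frac{4\rho}d\,I_0(Y_{\mathsf a};R)+\frac1H},$$
where $I_0$ is mutual information under $\mathbb P_0$.

Average over $\mathsf a$. By (A.3) and Markov's inequality, each of the two probabilities on the right averages to at most $\bar N/(N_0m)\le\eta$. The early tapes are independent under $\mathbb P_0$, so $\sum_{\mathsf a}I_0(Y_{\mathsf a};R)\le M$. By Jensen's inequality and (A.4), the square root averages to at most $\eta$. ∎

*Proof of Theorem 2.* By Lemma 3, (A.3) and Cauchy–Schwarz, the expected number of hits for a pair $(\kappa,t)$ is at most $m+\bar N\sqrt{10\eta}\le\bar N/32$. There are at most $4ZnT$ pairs, and $4ZnT\bar N=8nK$. Hence $\mathbb E[\#\text{hits}]\le nK/4$. From (A.1)–(A.3),
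$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\sigma\delta nK}4\gtrsim\frac{H^{3/2}\sqrt{L\,SABK}}{\log S}.$$
Now use $L\ge\Gamma/(2\sqrt H)$, and fix hidden data and initial states that attain at least the average. If $\Gamma=\sqrt H$, then $L=1$ and $R$ is the initial memory, so the bound on $M$ is not needed. ∎

## B Proof for the Q-SNAP algorithm

We use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). For $n$ independent samples from $P$ and a fixed $f$ with values in $[0,H]$, with probability at least $1-3e^{-\iota}$,
$$|\hat Pf-Pf|\le\sqrt{2\iota\,\widehat{\mathrm{Var}}f/n}+3H\iota/n. \tag{B.1}$$

Let $Q^k,V^k$ be the tables at the start of episode $k$. Let $\mathcal F_h^k$ be the history up to $s_h^k$, including both policies of episode $k$. For the entry $x=x_h^k$ visited at step $h$, put
$$e_h^k=\big(Q^k(x)-r_x-P_xV^k\big)_++\frac1K,\qquad v_h^k=\mathrm{Var}_xV^k .$$
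Write $\mathcal E=\sum_{k,h}e_h^k$ and $\bar{\mathcal E}=\mathbb E\,\mathcal E$. The next lemma is a game version of the total variance argument of Azar et al. (2017).

**Lemma 4.** *Suppose the tables at step $h$ lie in $[0,H-h+1]$, the policy $\mu^k$ is maximin for $Q^k$, and $V^k\le\mathrm{val}\,Q^k+1/K$. Then*
$$(V_h^k-V_h^{\mu^k,\nu^k})(s_h^k)\le\mathbb E\Big[\sum_{h'\ge h}e_{h'}^k\,\Big|\,\mathcal F_h^k\Big],\qquad\mathbb E\sum_{k,h}v_h^k\le H^2K+2H\bar{\mathcal E}.$$

*Proof.* Fix $k$ and drop it from the notation. Let $Y_h\in[0,H]$ be the return collected before step $h$ plus $V_h(s_h)$. The two actions are conditionally independent and ours is maximin. Therefore
$$m_h:=\mathbb E[Y_{h+1}\mid\mathcal F_h]\ge Y_h-\mathbb E[e_h\mid\mathcal F_h].$$
Summing gives the first claim. Since $Y_h^2-m_h^2\le2H(Y_h-m_h)_+$, we also have
$$\mathbb E[Y_{h+1}^2\mid\mathcal F_h]\ge m_h^2+\mathbb E[v_h\mid\mathcal F_h]\ge Y_h^2+\mathbb E[v_h-2He_h\mid\mathcal F_h].$$
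Summing gives the second claim. ∎

### B.1 Upper confidence bounds

**Lemma 5.** *With probability at least $1-1/(H^2K)$, all estimates computed in (4.1) satisfy*
$$0\le\mathrm{Up}_u-P_xV^u\lesssim\sqrt{\frac{\iota\,\mathrm{Var}_xV^u}n}+\frac{H\iota}n,\qquad0\le P_x\Delta^u-\mathrm{Lo}_u\lesssim\sqrt{\frac{\iota\,P_x(\Delta^u)^2}n}+\frac\iota K.$$
*On this event, $U_u\ge P_xV^u$ whenever $U_u$ is computed, and $V^k\ge V^*$ for all $k$.*

*Proof.* Fix $x,u,n$ and condition on the history before episode $u$. Then $V^u$ and $\Delta^u$ are fixed, and the later successors of $x$ can be read from an i.i.d. sequence with law $P_x$.

A Chernoff bound gives, except with probability $e^{-\iota}$,
$$\widehat{\mathrm{Var}}\,V^u\le\hat P(V^u-P_xV^u)^2\le2\,\mathrm{Var}_xV^u+H^2\iota/n .$$
With (B.1), this proves the claim on $\mathrm{Up}_u$.

Let $\varsigma^2=P_x(\Delta^u)^2$. Apply Markov's inequality to $\prod_i(1+\lambda\Delta^u(y_i))$ and to its reciprocal, using $1/(1+z)\le1-z+z^2$ for $z\ge0$. Except with probability $2e^{-\iota}$,
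$$-n\lambda^2\varsigma^2-\iota\le\sum_i\log(1+\lambda\Delta^u(y_i))-n\lambda P_x\Delta^u\le\iota .$$
Rounding lowers the sum by at most 1. When these inequalities hold for all $\lambda\in\Lambda$, we get
$$0\le P_x\Delta^u-\mathrm{Lo}_u\le\min_{\lambda\in\Lambda}\Big(\lambda\varsigma^2+\frac{3\iota}{\lambda n}\Big).$$
Choose $\lambda\in\Lambda$ within a factor of two of $\min\{K,\sqrt{\iota/(n\varsigma^2)}\}$. A union bound over $x,u,n,\lambda$ gives the stated probability.

Induction along the chain gives $U_u\ge P_xV^u$. Any new value assigned to $Q(x)$ in episode $k$ is thus at least $r_x+P_xV^k$. Induction on $k$ gives $Q^k\ge Q^*$ and $V^k\ge V^*$. ∎

### B.2 The error of one entry

In this subsection we work on the event of Lemma 5 and fix $x$. For an interval of episodes $J=[k_0,k_1]$, let $N_J$ be the number of visits to $x$ in $J$, and put
$$\omega_J^2=\max_{k\in J}\mathrm{Var}_xV^k+P_x(V^{k_0}-V^{k_1})^2 .$$

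**Lemma 6.** *For every interval $J$,*
$$\sum_{k\in J:\ x\text{ visited}}(U_k-P_xV^k)\lesssim\iota^{3/2}\omega_J\sqrt{N_J}+H\iota^3 .$$

*Proof.* For a visit in episode $k\in J$, let the *base* $u_0$ be the least element of $\mathcal C(k)$ that is at least $k_0$. Unrolling the recursion gives
$$U_k-P_xV^k\le(\mathrm{Up}_{u_0}-P_xV^{u_0})+\sum_{u\in\mathcal C(k),\,u>u_0}(P_x\Delta^u-\mathrm{Lo}_u).$$

A base satisfies $u_0^-<k_0\le u_0$, so it is determined by $\mathrm{low}(u_0)$. There are thus $O(\iota)$ bases. For a fixed base, different visits have different sample counts $n\in[N_J]$. By Lemma 5, each base contributes $O(\omega_J\sqrt{\iota N_J}+H\iota^2)$.

Every $u$ in the sum satisfies $k_0\le u^-<u\le k_1$. Consider all such $u$ with a given value of $\mathrm{low}(u)$. Their intervals $(u^-,u]$ are disjoint, so $\sum_u\Delta^u\le V^{k_0}-V^{k_1}$ pointwise. As $\Delta^u\ge0$, it follows that $\sum_uP_x(\Delta^u)^2\le\omega_J^2$.

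Their intervals $I_u$ are also disjoint. Up to a constant, these $u$ therefore contribute at most
$$\sum_u\sqrt{\iota\,N_{I_u\cap J}\,P_x(\Delta^u)^2}+\iota\le\omega_J\sqrt{\iota N_J}+\iota .$$
There are $O(\iota)$ values of $\mathrm{low}(u)$. ∎

Define the *level* of episode $k$ as $\lfloor P_x(V^k-V^*)/\sqrt H\rfloor$. It is nonincreasing in $k$ and lies in $[0,\sqrt H]$.

**Lemma 7.** *The episodes of each level can be split into $O(\iota)$ intervals $J$ such that $\omega_J^2\le18(\mathrm{Var}_xV^k+H)$ for every $k\in J$.*

*Proof.* For level $i$, put $\theta=P_xV^*+i\sqrt H$ and
$$p_k=H+P_x(V^k-\theta)_+^2,\qquad q_k=H+P_x(\theta-V^k)_+^2 .$$
Both sequences are monotone and lie in $[H,H+H^2]$. Cut wherever $\lfloor\log_2p_k\rfloor$ or $\lfloor\log_2q_k\rfloor$ changes. This gives $O(\iota)$ intervals, on each of which both sequences vary by at most a factor of two.

Let $J=[k_0,k_1]$ be one of them and let $k\in J$. Every variance on $J$ is at most $2(p_k+q_k)$. Moreover,
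$$0\le V^{k_0}-V^{k_1}\le(V^{k_0}-\theta)_++(\theta-V^{k_1})_+,$$
so $P_x(V^{k_0}-V^{k_1})^2\le4(p_k+q_k)$. Finally, $|P_xV^k-\theta|\le\sqrt H$ gives $p_k+q_k\le\mathrm{Var}_xV^k+3H$. ∎

### B.3 Proof of Theorem 3

Lemmas 4 and 5 give $\mathbb E\,\mathrm{Regret}(K)\le\bar{\mathcal E}+1$. On the event of Lemma 5, with $x=x_h^k$,
$$e_h^k\le\big(Q^k(x)-Q^{k+1}(x)\big)+(U_k-P_xV^k)+2/K .$$
The first term telescopes to at most $H$ for each entry. Define
$$\phi_h^k=\big(P_{x_h^k}(V^k-V^*)\big)_+,\qquad\Psi=\sum_{k,h}\Big(1+\frac{\phi_h^k}{\sqrt H}\Big)(v_h^k+H).$$

Apply Lemma 6 to the intervals of Lemma 7, and write $i_J$ for the level of $J$. Each entry has $O(\iota\sqrt H)$ intervals, and for each entry $\sum_J1/(1+i_J)\lesssim\iota^2$. By Cauchy–Schwarz,
$$\sum_{x,J}\omega_J\sqrt{N_J}\le\Big(\sum_{x,J}\frac1{1+i_J}\Big)^{1/2}\Big(\sum_{x,J}(1+i_J)N_J\,\omega_J^2\Big)^{1/2}\lesssim\iota\sqrt{HX\Psi}.$$
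Outside the event of Lemma 5 we have $\mathcal E\le2H^2K$. Taking expectations,
$$\bar{\mathcal E}\lesssim\iota^{5/2}\sqrt{HX\,\mathbb E\Psi}+\iota^4H^{5/2}X. \tag{B.2}$$

**Arbitrary opponents.** Since $\phi_h^k\le H$, Lemma 4 gives $\mathbb E\Psi\lesssim\sqrt H(H^2K+H\bar{\mathcal E})$. Solving (B.2) yields
$$\bar{\mathcal E}\lesssim\iota^{5/2}H^{7/4}\sqrt{XK}+\iota^5H^{5/2}X .$$
The regret is also at most $HK$. The minimum of $HK$ and the second term is at most their geometric mean, which is the first term. This proves the first bound.

**$\Gamma$-exploitable opponents.** Now $V^k-V^*\le\Gamma+V^k-V^{\mu^k,\nu^k}$. By Lemma 4, $\phi_h^k\le\Gamma+\xi_h^k$, where
$$\xi_h^k=\mathbb E\Big[\sum_{h'>h}e_{h'}^k\,\Big|\,\mathcal F_h^k,x_h^k\Big].$$
We have $\mathbb E\sum_{k,h}\xi_h^k\le H\bar{\mathcal E}$ and $v_h^k+H\le2H^2$. Hence
$$\mathbb E\Psi\lesssim(1+\Gamma/\sqrt H)H^2K+H^{5/2}\bar{\mathcal E}.$$
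Solving (B.2) proves the second bound. ∎

## C The model-based algorithm

Split the successors of each entry into consecutive batches of sizes $1,2,4,\dots$. At the start of episode $k$, the last completed batch of $x$ is *in use*. Let $n$ be its size and $\hat P$ its empirical distribution. With $\lambda=\min\{1/(16H),\ \iota\sqrt{X/(HK)}\}$, compute by backward induction
$$Q^k(x)=\min\Big\{H-h+1,\ r_x+\hat PV^k+\lambda\widehat{\mathrm{Var}}\,V^k+\frac{2\iota}{\lambda n}\Big\},\qquad V^k=\mathrm{val}\,Q^k .$$
Unvisited entries have $Q^k(x)=H-h+1$. Play a maximin policy for $Q^k$.

*Proof of Theorem 4.* Draw all batches in advance. Only the first $1+\lfloor\log_2K\rfloor$ batches of each entry matter. Let $N\lesssim HX\iota$ be their total number.

**Optimism.** By (B.1), with probability at least $1-1/(HK)$, every batch satisfies
$$P_xV^*\le\hat PV^*+\lambda\widehat{\mathrm{Var}}\,V^*+\frac{2\iota}{\lambda n}.$$
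The map $f\mapsto\hat Pf+\lambda\widehat{\mathrm{Var}}f$ is monotone on functions with values in $[0,H]$. Indeed, its partial derivatives are $\hat P(y)\big(1+2\lambda(f(y)-\hat Pf)\big)\ge0$. Backward induction gives $V^k\ge V^*$. By Lemma 4, $\mathbb E\,\mathrm{Regret}(K)\le\bar{\mathcal E}+1$.

**Errors.** For a batch $\beta$ of $x$ in use in episode $k$, put $g=V^k-P_xV^k$ and
$$\Xi_\beta^k=\lambda n\big(\hat P(g+\lambda g^2)-4\lambda\,\mathrm{Var}_xV^k\big).$$
Let $\Xi_\beta$ be the maximum of $0$ and these numbers over $k$. Since $\widehat{\mathrm{Var}}\,V^k\le\hat Pg^2$, a visit that uses $\beta$ has
$$e_h^k\le4\lambda v_h^k+\frac{\Xi_\beta+2\iota}{\lambda n}+\frac1K .$$
A batch of size $n$ is used for at most $2n$ visits. Including first visits, we obtain
$$\mathcal E\le4\lambda\sum_{k,h}v_h^k+\frac2\lambda\sum_\beta(\Xi_\beta+2\iota)+2H^2X. \tag{C.1}$$

**Decoupling.** A *schedule* specifies, for each batch, the episode in which it is completed, if any. There are at most $(K+1)^N$ schedules. Fix one, and use it to define the tables and the numbers $\Xi_\beta$ from the batches. Then $V_{h+1}^k$ depends only on batches at steps after $h$.

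Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$P_x\exp\big(\lambda(g+\lambda g^2)\big)\le\exp\big(4\lambda^2\,\mathrm{Var}_xV^k\big).$$
So, given the batches at later steps, the variables $\Xi_\beta$ at step $h$ are independent, and each has $\mathbb Ee^{\Xi_\beta}\le K+1$. Integrating out steps $1,2,\dots,H$ in turn gives $\mathbb E\exp(\sum_\beta\Xi_\beta)\le(K+1)^N$.

Whatever the opponent does, the exponential for the realized schedule is at most the sum of the exponentials over all schedules. By Jensen's inequality, the realized variables satisfy
$$\mathbb E\sum_\beta\Xi_\beta\le2N\log(K+1)\lesssim HX\iota^2 .$$

Substituting this and Lemma 4 into (C.1) gives
$$\bar{\mathcal E}\le4\lambda H^2K+8\lambda H\bar{\mathcal E}+O(HX\iota^2/\lambda).$$
Since $8\lambda H\le1/2$, we conclude that $\bar{\mathcal E}\lesssim\iota\sqrt{H^3XK}+\iota^2H^2X$. As in Appendix B.3, the trivial bound $HK$ on the regret removes the second term. ∎
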